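# Almost All Complex Toeplitz Matrices over a Finite Alphabet Are Nonsingular

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$-by-$n$ Toeplitz matrices $A_n$ whose diagonals are independent discrete random variables. We prove that if the diagonals have a fixed non-constant distribution on a finite set of complex numbers, then the probability that $A_n$ is singular tends to zero. This covers Toeplitz matrices of random signs. The same conclusion holds for symmetric Toeplitz matrices. It also holds for every complex Toeplitz matrix with binary floating point entries, once an independent random bit is added to each diagonal.

These results follow from a universality theorem modulo an odd prime $p$. If the $2n-1$ diagonals are independent and none takes any value with probability above $1-\rho$, then the nullity is at least $r\ge1$ with probability $p^{1-2r}+O(e^{-cn})$. The constants depend only on $p$ and $\rho>0$. Over the complex numbers we obtain neither a rate of convergence nor a polynomial bound on the condition number.

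**Abbreviated Title.** Nonsingularity of Toeplitz Matrices.

**Key Words.** Toeplitz matrix, Hankel matrix, random matrix, singularity probability, finite field, entropy.

**AMS(MOS) Subject Classifications.** 15B05, 15B52, 60B20, 37A17

## 1 Introduction.

Let $A_n=(a_{j-k})$ be an $n$-by-$n$ complex Toeplitz matrix. Chan and Yeung [6] solve $A_nx=b$ by applying conjugate gradients to circulant preconditioned normal equations. They show that $O(\alpha\log n+1)$ steps suffice under two hypotheses: the generating function is continuous and has no zeros, and $\kappa(A_n)=O(n^\alpha)$. They also observe that the first hypothesis does not even guarantee invertibility, because $e^{i\theta}$ generates a singular matrix of every order. The most basic question behind their second hypothesis is therefore how often a Toeplitz matrix is singular.

If the diagonals have a joint density, the matrix is singular with probability zero. The problem is to treat discrete data, such as signs, integers or floating point numbers. For matrices with independent entries in $\{0,1\}$, Komlós [14] proved that the singularity probability tends to zero, and Costello, Tao and Vu [7] did the same for symmetric matrices. These proofs use the many new random entries in each row. A new row of a Toeplitz matrix contains only one.

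Several related results are known. Meckes [17] bounded the singularity probability of random circulant matrices, whose eigenvalues are explicit. Bryc, Dembo and Jiang [5] proved that random symmetric Toeplitz and Hankel matrices have limiting spectral distributions, which does not decide whether zero is an eigenvalue. Pan, Svadlenka and Zhao [18] studied norms of inverses for Gaussian entries, and Manrique [16] studied condition numbers of random banded Toeplitz matrices.

For *uniformly* distributed diagonals in the field $\mathbb F_p$, the nullity is at least $r$ with probability exactly $p^{1-2r}$, $1\le r\le n$. See Daykin [9], Kaltofen and Lobo [12], and Dwivedi and Grinberg [10]. For entries in $\{0,1\}$ this gives only the bound $1/2$. We know of no earlier bound that tends to zero for a fixed alphabet.

Our main result is that the uniform law is universal. Let $p$ be an odd prime. Suppose that the diagonals are independent elements of $\mathbb F_p$, and that none takes any value with probability above $1-\rho$, where $\rho>0$. We prove that

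$$\left|\,\mathbb P(\dim\ker A_n\ge r)-p^{1-2r}\right|\le Ce^{-cn},\qquad n,r\ge1,$$

with $C,c>0$ depending only on $p$ and $\rho$. For matrices with independent entries, universality of this kind was established by Kahn and Komlós [11].

By reducing modulo large primes, we deduce that

$$\mathbb P(\det A_n=0)\to0$$

over $\mathbb C$ whenever the diagonals are independent copies of a non-constant random variable with values in a finite set, or more generally in a finitely generated ring. The result also holds for symmetric Toeplitz matrices, and it allows arbitrary deterministic shifts from the same ring.

The proof uses the classical connection between Hankel matrices, continued fractions and the tree of $PGL_2$ over a field of Laurent series, see Serre [20] and Paulin [19]. The nullity becomes the height of a random walk on a homogeneous space. For real groups, walks of this type were shown to equidistribute on average by Simmons and Weiss [21], building on Benoist and Quint [3], and at an exponential rate by Bénard, He and Zhang [2].

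We follow the plan of [2], which has antecedents in Lindenstrauss, Mohammadi and Wang [15]: obtain positive dimension, raise it to nearly full dimension, and finish by mixing. Our use of submodularity in the second step is an entropy form of the multislicing of Bénard and He [1]. Those two papers rely on Bourgain's projection theorem [4]. Its direct analogue over $\mathbb F_p((z))$ is false, because of subfields such as $\mathbb F_p((z^2))$. We prove a substitute which uses the randomness of every digit of the direction of projection. The conditionally independent copies in its proof are in the spirit of Katz and Tao [13].

In §2 we introduce the walk. In §3 we prove the projection theorem, and in §4 we use it to show that the walk has nearly full dimension. The rank modulo a prime is found in §5. Complex matrices are treated in §6, and §7 contains concluding remarks.

## 2 Nullity and a Walk on a Tree.

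We fix an odd prime $p$ and a number $0<\rho\le1/2$, and write $F=\mathbb F_p$. A law on $F$ is *balanced* if no value has probability above $1-\rho$. The letters $C$ and $c$ denote positive constants that depend only on $p$ and $\rho$ and may change from line to line. Logarithms are to base $p$.

Let $K=F((z))$ and $\mathcal O=F[[z]]$, and let $\operatorname{ord}$ denote the order of vanishing in $z$. Let $y$ be either $z^{-1}$ or $z^{-1}+z$. The second choice is needed only for symmetric matrices. In both cases $K=F((y^{-1}))=F[y]\oplus z\mathcal O$. Put

$$G=PGL_2(K),\qquad G_0=PGL_2(\mathcal O),\qquad \Gamma=PGL_2(F[y]),\qquad \mathcal X=\Gamma\backslash G .$$

For $k\ge1$, let $G_k$ be the kernel of reduction modulo $z^k$ in $G_0$. Its index is at most $p^{3k}$. An orbit $xG_k\subset\mathcal X$ is called a *$k$-cell*. We use the following facts, see Serre [20, Chapter II, §§1.1 and 1.6].

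**(T1)** The set $G/G_0$ is the vertex set of a $(p+1)$-regular tree on which $G$ acts by automorphisms. The non-backtracking paths of length $k$ from the vertex $G_0$ correspond, $G_0$-equivariantly, to the points of the projective line over $\mathcal O/z^k\mathcal O$.

**(T2)** Each $g\in G$ lies in exactly one double coset $\Gamma\operatorname{diag}(y^d,1)G_0$ with $d\ge0$. We call $d$ the *height* of the vertex $gG_0$ and of the point $x=\Gamma g$, and denote it by $d(x)$.

**(T3)** All neighbours of a vertex of height $0$ have height $1$. A vertex of height $d\ge1$ has one neighbour of height $d+1$ and $p$ neighbours of height $d-1$.

For $s\in\mathcal O$ and $t\ge0$, set

$$g_t(s)=\begin{bmatrix}z^t&s\\0&1\end{bmatrix}.$$

Then $g_t(s)g_{t'}(s')=g_{t+t'}(s+z^ts')$. The path in (T1) that corresponds to $s\bmod z^k$ has the vertices $g_t(s)G_0$, $0\le t\le k$. Direct multiplication gives

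$$g_t(s)^{\pm1}\,G_k\,g_t(s)^{\mp1}\subset G_{k-t},\qquad k\ge t. \tag{1}$$

A *walk* is a sequence

$$x_n=x_{n-1}\,g_1(c_n),\qquad n\ge1,$$

where $x_0\in\mathcal X$ is a fixed point of height one and $c_1,c_2,\dots$ are independent and balanced. The $c_i$ need not be identically distributed. The heights $d(x_n)$ are the heights along a non-backtracking path in the tree. Our first Lemma relates them to Hankel matrices.

**Lemma 1** *Let $S_0\in K$, let $u$ be a unit of $\mathcal O$, and put*

$$S=S_0+u\sum_{i\ge1}c_iz^i,\qquad x_0=\Gamma\begin{bmatrix}uz&S_0\\0&1\end{bmatrix}. \tag{2}$$

*Let $b_i$ be the coefficient of $y^{-i}$ in $S$, and let $B_n=(b_{i+j+1})_{0\le i,j<n}$. Then $d(x_0)=1$ and*

$$\dim\ker B_n=\tfrac12\,d(x_{2n-1}).$$

**Proof:** Subtracting an element of $F[y]$ from $S_0$ changes neither $x_0$ nor $B_n$, so we may assume $S_0\in\mathcal O$. The matrix in (2) then represents a neighbour of $G_0$. Hence $d(x_0)=1$.

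The height $d=d(x_{2n-1})$ is that of

$$g=\begin{bmatrix}uz^{2n}&S\\0&1\end{bmatrix}.$$

Consider the space of row vectors $(q,q')\in F[y]^2$ with $(q,q')g\in z^{n+1}\mathcal O^2$. This condition says that $\deg q<n$, that $-q'$ is the polynomial part of $qS$, and that the coefficients of $y^{-1},\dots,y^{-n}$ in $qS$ vanish. The space is therefore isomorphic to $\ker B_n$.

By (T2) and a comparison of determinants, $d$ is even and

$$g\in GL_2(F[y])\operatorname{diag}(y^{-n+d/2},y^{-n-d/2})\,GL_2(\mathcal O).$$

Replacing $g$ by this diagonal matrix preserves the dimension of the space. The condition then becomes $q=0$ and $\deg q'<d/2$. □

Next we show that cells of small height are copies of the group.

**Lemma 2** *If $d(x)<l$, then the stabilizer of $x$ in $G_l$ is trivial.*

**Proof:** Since $G_l$ is normal in $G_0$, we may assume $x=\Gamma\operatorname{diag}(y^d,1)$. An element of the stabilizer is represented by

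$$\begin{bmatrix}\gamma_{11}&y^{-d}\gamma_{12}\\y^d\gamma_{21}&\gamma_{22}\end{bmatrix},\qquad(\gamma_{ij})\in GL_2(F[y]).$$

The determinant is a unit. So if the element belongs to $G_l$, this matrix is congruent to a scalar modulo $z^l$. Then the polynomials $\gamma_{12}$, $\gamma_{21}$ and $\gamma_{11}-\gamma_{22}$ have positive order, and hence vanish. □

The last two Lemmas of this section say that a walk is rarely high and does not concentrate in one cell.

**Lemma 3** *For every walk and all $n\ge0$ and $r\ge1$, we have $\mathbb P(d(x_n)\ge r)\le Ce^{-cr}$.*

**Proof:** Assign height zero to time $-1$. By (T3), once the path steps down, it continues down to height zero. At a vertex of positive height, at most one value of the next $c_i$ leads upward.

Suppose $d(x_n)\ge r$. Let $m<n$ be the last time at height zero, and let $j\ge r$ be the greatest height between times $m$ and $n$. Then $j\le n-m\le2j$, and the $j-1$ steps following time $m+1$ were upward. The probability is thus at most $\sum_{j\ge r}(j+1)(1-\rho)^{j-1}$. □

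**Lemma 4** *For every walk and all $n\ge k\ge1$, the probability that $x_n$ lies in a given $k$-cell is at most $Ce^{-ck}$.*

**Proof:** We may assume $l=\lfloor k/4\rfloor\ge1$. Condition on $c_1,\dots,c_{n-l}$, and suppose that $x=x_{n-2l}$ has height less than $l$. The possible values of $x_n$ are $xg_{2l}(s)$, where $s$ is a polynomial of degree less than $2l$ whose residue modulo $z^l$ is fixed.

Suppose that two such polynomials $s\ne s'$ lead to the same $k$-cell. Then for some $\omega\in G_k$,

$$x\,g_0(s'-s)=x\,g_{2l}(s)\,\omega\,g_{2l}(s)^{-1}.$$

The group element on the left lies in $G_l$ but not in $G_{2l}$. The one on the right lies in $G_{2l}$ by (1). This contradicts Lemma 2.

Hence the conditional probability of a $k$-cell is at most $(1-\rho)^l$. Lemma 3 bounds the probability that $d(x)\ge l$. □

## 3 The Entropy of Projections.

In this section all random variables take finitely many values. We write $H$ for entropy and $I$ for mutual information, and use their standard properties, see Cover and Thomas [8].

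Let $R=\mathcal O/z^t\mathcal O$. We identify its elements with polynomials of degree less than $t$, and put $\operatorname{ord}0=t$ in $R$. Let $\mu$ be a law on $R$ under which the $t$ digits are independent and balanced. For a random element $s=\sum_{i<t}\sigma_iz^i$ of $R$ and a random variable $U$, define

$$\Delta(s\mid U)=\mathbb E\log\frac{\mathbb P(s\mid U)}{\mu(s)}\ \ge0 .$$

This is the relative entropy of the law of $(U,s)$ with respect to $\operatorname{law}(U)\times\mu$. Define $\Delta(\sigma_i\mid U)$ in the same way, using the law of the $i$th digit under $\mu$. The chain rule gives

$$\Delta(s\mid U,U')=\Delta(s\mid U)+I(s;U'\mid U), \tag{3}$$

$$\Delta(s\mid U)=\sum_{i<t}\Delta(\sigma_i\mid U,\sigma_0,\dots,\sigma_{i-1}). \tag{4}$$

In particular, $\Delta$ can only increase when more is conditioned on.

If a law $P$ has relative entropy $\Delta$ with respect to a law $P'$, then every event $E$ satisfies

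$$P(E)\log\frac1{P'(E)}\le\Delta+1. \tag{5}$$

So if $\Delta=o(t)$ and $P'(E)$ is exponentially small in $t$, then $P(E)\to0$.

We begin with a statement about one digit.

**Lemma 5** *For every $\epsilon>0$ there is $C_\epsilon$, depending only on $\epsilon$, $p$ and $\rho$, with the following property. Let $\eta$ and $\sigma$ be random elements of $F$, let $\beta\in F$ be nonzero, and compute $\Delta$ with respect to any balanced law. Then*

$$H(\eta)\ge1-\epsilon-C_\epsilon\{\Delta(\sigma\mid\eta)+\Delta(\sigma\mid\eta+\beta\sigma)\}.$$

**Proof:** Otherwise there is a sequence of examples in which $H(\eta)<1-\epsilon$ and both relative entropies tend to zero. Pass to a convergent subsequence and apply Pinsker's inequality. In the limit, $H(\eta)\le1-\epsilon$, and $\sigma$ is balanced, independent of $\eta$, and independent of $\eta+\beta\sigma$.

Then $\eta+\beta a$ has the same law for every $a$ in the support of $\sigma$. There are at least two such $a$, so the law of $\eta$ is invariant under a nonzero translation. Since $p$ is prime, $\eta$ is uniform, a contradiction. □

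Let $\mathcal V\cong R^3$ be the module of polynomials $v(X)$ over $R$ of degree at most two. For the rest of the section we consider a sequence, with $t\to\infty$, of laws $\mu$ and random triples $(W,v,s)$. Here $W$ is arbitrary, $v\in\mathcal V$, $s\in R$, and

$$\Delta(s\mid W,v)=o(t). \tag{6}$$

With $v'$ denoting the derivative in $X$, put

$$h=H(v\mid W),\qquad h_1=H(v(s)\mid W,s),\qquad h_2=H(v(s),v'(s)\mid W,s).$$

Enlarge the probability space so that $s,s_1,s_2,s_3$ are conditionally independent and identically distributed given $(W,v)$. Write $\mathbf s=(s_1,s_2,s_3)$. Each of the four points satisfies (6) even after conditioning on the other three. Hence, by (3), conditioning on one of these points changes by only $o(t)$ the entropy of any function of $W$, $v$ and the other points.

Let $e$ be the greatest order of the six differences between the points. Under $\mu$, each residue modulo $z^l$ has probability at most $(1-\rho)^l$. Thus (5) shows that $e/t\to0$ in probability. Since $e\le t$,

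$$\mathbb E\,e=o(t). \tag{7}$$

**Lemma 6** *Under (6), we have $h_1\ge h/3-o(t)$ and $h_2\ge2h/3-o(t)$.*

**Proof:** Consider the linear maps

$$v\mapsto(v(s_1),v(s_2),v(s_3)),\qquad(r_1,r_2,r_3)\mapsto\sum_{i=1}^3r_i(X-s_i)^2. \tag{8}$$

Their determinants are $\pm1$ and $\pm2$ times the Vandermonde determinant of $s_1,s_2,s_3$. Since $p$ is odd, the Smith normal form shows that each kernel has at most $p^{3e}$ elements. (When $e=t$ this is trivial.) The same bound holds modulo $z^l$ for $l\le t$.

The first map and (7) give

$$h-o(t)\le H(v(s_1),v(s_2),v(s_3)\mid W,\mathbf s)\le3h_1. \tag{9}$$

For the second assertion, let $N_i=R\,(X-s_i)^2$. Given $s_i$, the pair $(v(s_i),v'(s_i))$ carries the same information as the coset $v+N_i$. Fix the values of $W$ and $\mathbf s$. Two applications of the submodularity of entropy yield

$$\begin{aligned}\sum_{i=1}^3H(v+N_i)&\ge H\bigl(v+(N_1\cap N_2)\bigr)+H\bigl(v+((N_1+N_2)\cap N_3)\bigr)\\&\ge2H(v)-\log\bigl(|N_1\cap N_2|\,|(N_1+N_2)\cap N_3|\bigr).\end{aligned}$$

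The last product is the size of the kernel of the second map in (8). Averaging over $W$ and $\mathbf s$, we get $3h_2\ge2h-o(t)$. □

We now show that, under a non-concentration hypothesis, the first inequality is sharp only at full entropy.

**Theorem 1** *Assume (6) and $h_1=h/3+o(t)$. Assume also that for every $0<\epsilon<1$ there is $\gamma>0$ such that, with probability tending to one, the observed value of $v\bmod z^{\lfloor\epsilon t\rfloor}$ has conditional probability at most $p^{-\gamma t}$ given $W$. Then $h_1\ge t-o(t)$.*

**Proof:** Let $\tilde v$ be a conditionally independent copy of $v$ given

$$U=(W,\mathbf s,s,v(s_3),v(s)).$$

Then $\tilde v-v$ vanishes at $s_3$ and at $s$, and exchanging $v$ with $\tilde v$ preserves the joint law of all the variables. Write $\xi_i=v(s_i)$ and $\tilde\xi_i=\tilde v(s_i)$.

*Step 1. The value $\tilde\xi_2$ reveals little about $s$.* Apply the first inequality of (9) to the points $s_2,s_3,s$. It gives

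$$H(\tilde\xi_2\mid W,\mathbf s,s,v)=H(\xi_2\mid U)\ge h-2h_1-o(t)=h_1-o(t).$$

Since $H(\tilde\xi_2\mid W,s_2)=h_1$, we obtain

$$I\bigl(\tilde\xi_2\,;(v,s_1,s_3,s)\mid W,s_2\bigr)=o(t). \tag{10}$$

By (3), (6) and (10), $\Delta(s\mid W,\mathbf s,v,\tilde\xi_2)=o(t)$. Put $T=(W,\mathbf s,\xi_2,\tilde\xi_2)$. The last estimate and the symmetry between $v$ and $\tilde v$ give

$$\Delta(s\mid T,\xi_1)+\Delta(s\mid T,\tilde\xi_1)=o(t). \tag{11}$$

*Step 2. The difference $\tilde\xi_2-\xi_2$ has order $o(t)$ in probability.* Fix $\epsilon$, let $\gamma$ be as in the hypothesis, and put $l=\lfloor\epsilon t\rfloor$. Call $\xi_i$ *heavy* if its observed residue modulo $z^l$ has conditional probability at least $p^{-\gamma t/4}$ given $(W,s_i)$.

Let $E$ be the event that $\xi_1,\xi_2,\xi_3$ are all heavy, that $e\le\gamma t/24$, and that $v\bmod z^l$ has conditional probability at most $p^{-\gamma t}$ given $W$. Fix $W$ and the four points. By the kernel bound for (8), at most $p^{3\gamma t/4+\gamma t/8}$ residues $v\bmod z^l$ are compatible with $E$. So $E$ has probability at most $p^{-\gamma t/8}$ under $\operatorname{law}(W,v)\times\mu^4$.

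The true law has relative entropy $4\Delta(s\mid W,v)=o(t)$ with respect to that law. By (5), (7) and the hypothesis, the probability that all three values are heavy tends to zero. These three events are conditionally independent and equally likely given $(W,v)$. Jensen's inequality therefore shows that $\mathbb P(\xi_2\text{ is heavy})\to0$.

Now consider the event that $\xi_2$ is not heavy and $\tilde\xi_2\equiv\xi_2\pmod{z^l}$. Its probability would be at most $p^{-\gamma t/4}$ if $\xi_2$ and $\tilde\xi_2$ were conditionally independent given $(W,s_2)$. The relative entropy with respect to that law is $I(\xi_2;\tilde\xi_2\mid W,s_2)$, which is $o(t)$ by (10). Hence (5) gives

$$\mathbb P\bigl(\operatorname{ord}(\tilde\xi_2-\xi_2)\ge l\bigr)\to0.$$

Since $\epsilon$ was arbitrary, we can choose integers $\tau=o(t)$ such that the event

$$\Omega=\{e<\tau,\ \operatorname{ord}(\tilde\xi_2-\xi_2)<\tau\}$$

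has probability tending to one. This event is determined by $T'=(T,\ s\bmod z^\tau)$.

*Step 3. The digits of $\xi_1$ are nearly uniform.* On $\Omega$, Lagrange interpolation of $\tilde v-v$ at $s_2,s_3,s$ gives

$$\tilde\xi_1-\xi_1\equiv\phi(s)\pmod{z^{t-2\tau}\mathcal O},\qquad \phi(s)=(\tilde\xi_2-\xi_2)\frac{(s_1-s_3)(s_1-s)}{(s_2-s_3)(s_2-s)}\in K. \tag{12}$$

The function $\phi$ is determined by $T$. For any $s'\equiv s\pmod{z^\tau}$,

$$\phi(s)-\phi(s')=\frac{(\tilde\xi_2-\xi_2)(s_1-s_3)(s_1-s_2)}{(s_2-s_3)(s_2-s)(s_2-s')}\,(s-s').$$

The fraction has leading term $\beta z^j$, where $\beta\ne0$ and $j$ depend only on $T'$, and $|j|<3\tau$.

Let $3\tau\le i<t-5\tau$, and take $s'=\sum_{m<i}\sigma_mz^m$. We see that $\phi(s)\bmod z^{i+j}$ is determined by $(T,\sigma_0,\dots,\sigma_{i-1})$. Moreover, the coefficient of $z^{i+j}$ in $\phi(s)$ is $\beta\sigma_i$ plus a function of the same variables.

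On $\Omega$, let $\eta_i$ and $\tilde\eta_i$ be the coefficients of $z^{i+j}$ in $\xi_1$ and $\tilde\xi_1$, and put

$$T_i=(T,\ \sigma_0,\dots,\sigma_{i-1},\ \xi_1\bmod z^{i+j}).$$

Off $\Omega$, put $\eta_i=\tilde\eta_i=0$ and $T_i=T'$. By (12), we have on $\Omega$

$$\tilde\eta_i=\eta_i+\beta\sigma_i+(\text{a function of }T_i).$$

The pair $(T_i,\eta_i)$ is a function of $(T,\xi_1,\sigma_0,\dots,\sigma_{i-1})$. By (12) again, $(T_i,\tilde\eta_i)$ is a function of $(T,\tilde\xi_1,\sigma_0,\dots,\sigma_{i-1})$. Therefore (4) and (11) imply

$$\sum_i\{\Delta(\sigma_i\mid T_i,\eta_i)+\Delta(\sigma_i\mid T_i,\tilde\eta_i)\}=o(t).$$

Apply Lemma 5 conditionally on each value of $T_i$ that occurs on $\Omega$, and sum over $i$. For every $\epsilon>0$ we get

$$\sum_iH(\eta_i\mid T_i)\ge(1-\epsilon)\,\mathbb P(\Omega)\,(t-8\tau)-o(t).$$

Finally, $T_i$ determines $T'$ and all the earlier $\eta_m$. By the chain rule, the left side is at most $H(\xi_1\mid T')\le h_1$. Letting $\epsilon\to0$ completes the proof. □

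## 4 The Dimension of the Walk.

There are at most $p^{3k}$ $k$-cells of any given height. We show that a walk is unlikely to lie in a substantially smaller collection of cells.

**Theorem 2** *For every $0<\epsilon<3$ there is $M\ge2$, depending only on $\epsilon$, $p$ and $\rho$, with the following property. Let $k\ge M$ and $n\ge Mk$, and let $\mathcal S$ be a union of at most $p^{(3-\epsilon)k}$ $k$-cells. Then every walk satisfies*

$$\mathbb P(x_n\in\mathcal S)\le p^{-k/M}.$$

**Proof:** Call $\delta\ge0$ *attainable* if there is a sequence of walks, integers $n,k$ and sets $\mathcal S$ with the following properties: $k\to\infty$, $n/k\to\infty$, the set $\mathcal S$ is a union of at most $p^{\delta k+o(k)}$ $k$-cells, and

$$\mathbb P(x_n\in\mathcal S)\ge p^{-o(k)}.$$

If the Theorem fails, then $3-\epsilon$ is attainable. By a diagonal argument there is a least attainable number $D<3$, and $D>0$ by Lemma 4. Take a sequence for $D$. After enlarging cells by one level if necessary, we may assume $k=2t$.

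*Step 1. Conditioning.* Write $x=x_{n-t}$ and $x_n=xg_t(s)$, where the digits of $s$ are $c_{n-t+1},\dots,c_n$. Let $\mu$ be the law of $s$. By Lemma 3, the event

$$E=\{x_n\in\mathcal S,\ d(x)<t\}$$

has probability $p^{-o(t)}$. Let $Q=\mathbb P(\,\cdot\mid E)$. All entropies below are computed under $Q$. Since $Q(x,s)\le\mathbb P(x)\mu(s)/\mathbb P(E)$, we have

$$\Delta(s\mid x)\le\log\frac1{\mathbb P(E)}=o(t). \tag{13}$$

*Step 2. Consequences of minimality.* Let $J(l)$ be minus the logarithm of the $Q$-probability of the $l$-cell containing $x$. Put $\Phi(l)=H(xG_l)=\mathbb E_QJ(l)$. We claim that if $l/t$ has a positive finite limit and $0<\theta<D$, then

$$Q\bigl(J(l)\le(D-\theta)l\bigr)\to0. \tag{14}$$

Indeed, at most $p^{(D-\theta)l}$ cells contribute to this event. If (14) failed, then along a subsequence $x_{n-t}$ would lie in their union with $\mathbb P$-probability at least $p^{-o(l)}$. This would make $D-\theta$ attainable.

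As $J\ge0$, it follows from (14) that

$$\Phi(mt)\ge mDt-o(t),\qquad m=1,2,3. \tag{15}$$

*Step 3. Coordinates.* For $l=t$ and $l=2t$, the map

$$I+z^l\begin{bmatrix}m_{11}&m_{12}\\m_{21}&m_{22}\end{bmatrix}\ \longmapsto\ m_{12}+(m_{11}-m_{22})X-m_{21}X^2\pmod{z^t} \tag{16}$$

induces an isomorphism of $G_l/G_{l+t}$ onto the additive group $\mathcal V$. If it sends $\omega$ to $v(X)$, then it sends $g_0(s)^{-1}\omega g_0(s)$ to $v(X+s)$.

Choose a base point in each $l$-cell. By Lemma 2, $x$ is the base point of its cell times a unique $\omega\in G_l$. Let $v_l$ be the image of $\omega$ under (16). For $m\le t$, the pair $(xG_l,\ v_l\bmod z^m)$ carries the same information as $xG_{l+m}$. In particular,

$$H(v_l\mid xG_l)=\Phi(l+t)-\Phi(l).$$

By (13), the triples $(xG_l,v_l,s)$ satisfy (6).

Let $L_s=g_t(s)G_{2t}g_t(s)^{-1}$. Then $L_s=g_0(s)L_0g_0(s)^{-1}$, and $L_0$ is the image in $G$ of

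$$\begin{bmatrix}1+z^{2t}\mathcal O&z^{3t}\mathcal O\\z^t\mathcal O&1+z^{2t}\mathcal O\end{bmatrix}.$$

Thus $G_{3t}\subset L_s\subset G_t$. In the coordinates (16), the subgroup $L_s\cap G_{2t}$ of $G_{2t}$ is given by $v(s)=0$. The subgroup $L_sG_{2t}$ of $G_t$ is given by $v(s)=v'(s)=0$.

*Step 4. Comparison of entropies.* Given $s$, the orbit $xL_s$ carries the same information as $x_nG_{2t}$. Since $x_n\in\mathcal S$,

$$H(xL_s\mid s)\le2Dt+o(t). \tag{17}$$

Each of $xL_s$ and $xG_{2t}$ determines $xL_sG_{2t}$. By Lemma 2, their intersection is $x(L_s\cap G_{2t})$. Submodularity therefore gives

$$\begin{aligned}H(xL_s\mid s)&\ge H(xL_sG_{2t}\mid s)+H\bigl(x(L_s\cap G_{2t})\mid xG_{2t},s\bigr)\\&=H(xG_t\mid s)+H(v_t(s),v_t'(s)\mid xG_t,s)+H(v_{2t}(s)\mid xG_{2t},s).\end{aligned}$$

We apply (13) to the first term and Lemma 6 to the other two:

$$\begin{aligned}H(xL_s\mid s)&\ge\Phi(t)+\tfrac23\{\Phi(2t)-\Phi(t)\}+\tfrac13\{\Phi(3t)-\Phi(2t)\}-o(t)\\&=\tfrac13\{\Phi(t)+\Phi(2t)+\Phi(3t)\}-o(t).\end{aligned}$$

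By (15), the last expression is at least $2Dt-o(t)$. In view of (17), all these inequalities are equalities up to $o(t)$. Hence $\Phi(mt)=mDt+o(t)$ for $m=1,2,3$. Moreover, the triple $(W,v,s)=(xG_{2t},v_{2t},s)$ has

$$h=Dt+o(t),\qquad h_1=h/3+o(t).$$

It remains to check the last hypothesis of Theorem 1. The variable $J(2t)/t$ is nonnegative, satisfies (14), and has mean $2D+o(1)$. It therefore tends to $2D$ in probability. By (14) again, for each $0<\epsilon<1$ we have

$$J(2t+\lfloor\epsilon t\rfloor)-J(2t)\ge D\epsilon t/2$$

with probability tending to one. The left side is minus the logarithm of the conditional probability of $v\bmod z^{\lfloor\epsilon t\rfloor}$ given $W$.

Theorem 1 now gives $Dt/3\ge t-o(t)$, which contradicts $D<3$. □

## 5 The Rank Modulo a Prime.

We first show that, from all but a small collection of $k$-cells, $k$ further steps produce the correct distribution of heights.

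**Lemma 7** *There is $0<c_0<1$, depending only on $p$ and $\rho$, with the following property. Let $1\le r\le k/10$, let $s$ have $k$ independent balanced digits, and put*

$$\psi(x)=\mathbb P\bigl(d(xg_k(s))\ge2r\bigr)-p^{1-2r}.$$

*Then $\psi$ is constant on $k$-cells. Among the $k$-cells of height $d\le k/10$ with $d\equiv k\pmod 2$, all but at most $Cp^{(3-c_0)k}$ satisfy $|\psi|\le p^{-c_0k}$.*

**Proof:** The first assertion follows from (1).

Consider an infinite uniformly random non-backtracking path from a vertex of height zero. By (T3), it climbs to a height $j\ge1$ and returns to zero at time $2j$, where $\mathbb P(j>m)=p^{-m}$. Successive excursions are independent. Thus the positive even times are visits to height zero independently, each with probability $1-1/p$.

The height at any time is the distance to the nearest such visit. At an even time $m\ge2r$, it is at least $2r$ exactly when none of the $2r-1$ even times between $m-2r+2$ and $m+2r-2$ is a visit. This has probability $p^{1-2r}$.

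Now fix $d$ as in the statement. Let $x=\Gamma\operatorname{diag}(y^d,1)\omega$, with $\omega$ distributed according to Haar measure on $G_0$. Fix two polynomials $s,s'$ of degree less than $k$ with $e=\operatorname{ord}(s-s')\le k/10-1$. Their paths in (T1) share exactly $e$ edges.

The group $G_0$ is transitive on such ordered pairs of paths. For $e=0$, the two points of the projective line can be moved to $0$ and $\infty$. For $e>0$, the first can be moved to $0$, and a diagonal matrix then moves the second to $z^e$. Consequently, given the first $e+1$ edges of the images of both paths under $\operatorname{diag}(y^d,1)\omega$, the continuations are independent and uniform.

At time $e+1$, each image has height at most $k/5$. It takes more than $k/4$ further upward steps before reaching height zero with probability at most $p^{-k/4}$. Otherwise it visits height zero at a time between $e+1$ and

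$$k/10+k/5+k/2\le k-2r,$$

and this time has the parity of $k$. Its conditional probability of ending at height at least $2r$ therefore differs from $p^{1-2r}$ by at most $p^{-k/4}$.

Let $s'$ now be an independent copy of $s$. The condition on $e$ fails with probability at most $(1-\rho)^{k/10-1}$. Hence

$$\mathbb E_\omega\,\psi(x)^2\le p^{-k/2}+(1-\rho)^{k/10-1}\le Cp^{-4c_0k}$$

for a suitable $c_0$. By Chebyshev's inequality, $|\psi|>p^{-c_0k}$ on a set of Haar measure at most $Cp^{-2c_0k}$. This set is a union of at most $Cp^{(3-2c_0)k}$ cosets of $G_k$. Summing over $d$ proves the Lemma. □

Combining this with Theorem 2 gives the law of the nullity.

**Theorem 3** *Let $B_n$ be the Hankel matrix of Lemma 1, with $c_1,c_2,\dots$ independent and balanced. Then for all $n,r\ge1$,*

$$\left|\,\mathbb P(\dim\ker B_n\ge r)-p^{1-2r}\right|\le Ce^{-cn}.$$

**Proof:** Take $M$ from Theorem 2 with $\epsilon=c_0/2$. We may assume that $n$ is large. Put $k=\lfloor n/M\rfloor$ and $N=2n-1-k$, so that $N\ge Mk$.

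If $r>k/10$, both terms on the left are exponentially small, by Lemmas 1 and 3.

If $r\le k/10$, apply Lemma 7 with the digits $c_{N+1},\dots,c_{N+k}$. By Lemma 1, the difference to be estimated is $\mathbb E\psi(x_N)$. Note that $d(x_N)\equiv N+1\equiv k\pmod2$. By Theorem 2, the exceptional cells of Lemma 7 contain $x_N$ with probability at most $p^{-k/M}$. Thus

$$|\mathbb E\psi(x_N)|\le p^{-c_0k}+p^{-k/M}+\mathbb P(d(x_N)>k/10),$$

and Lemma 3 bounds the last term. □

We can now return to Toeplitz matrices.

**Corollary 1** *Let $p$ be an odd prime and let $A_n=(a_{j-k})$ be a random Toeplitz matrix over $\mathbb F_p$.*

*(i) If $a_{1-n},\dots,a_{n-1}$ are independent and balanced, then for every $r\ge1$,*

$$\left|\,\mathbb P(\dim\ker A_n\ge r)-p^{1-2r}\right|\le Ce^{-cn}.$$

*(ii) If $a_{-j}=a_j$ and $a_0,\dots,a_{n-1}$ are independent and balanced, then*

$$\mathbb P(\det A_n=0)\le2/p+Ce^{-cn}.$$

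**Proof:** Extend the sequence $a_j$ to all $j\ge n$ by independent uniform elements of $F$.

For (i), take $y=z^{-1}$, $S_0=0$, $u=1$ and $c_i=a_{i-n}$. Then $B_n$ is $A_n$ with its columns reversed.

For (ii), we may assume $n\ge2$. Define a linear functional on Laurent polynomials by $\Lambda(w^j)=a_{|j|}$. Then $A_n$ is the matrix of the bilinear form $\Lambda(q_1(w)q_2(1/w))$ on polynomials of degree less than $n$. The two subspaces defined by $w^{n-1}q(1/w)=\pm q(w)$ are complementary and orthogonal for this form.

Put $\zeta=w+w^{-1}$. For $n=2m$, the subspaces have the bases $(1\pm w)w^{m-1}\zeta^i$, $0\le i<m$. For $n=2m+1$, they have the bases $w^m\zeta^i$, $0\le i\le m$, and $(1-w^2)w^{m-1}\zeta^i$, $0\le i<m$. Up to signs, $A_n$ is therefore congruent to the direct sum of two Hankel matrices

$$\bigl(\Lambda(\chi(\zeta)\zeta^{i+j})\bigr),\qquad\chi(\zeta)\in\{1,\ \zeta+2,\ \zeta-2,\ \zeta^2-4\},$$

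each of order at least $(n-1)/2$.

Take $y=z+z^{-1}$. The identity $(y-\zeta)^{-1}=z(1-z^2)^{-1}\sum_{j\in\mathbb Z}z^{|j|}w^j$ shows that $\Lambda(\chi(\zeta)\zeta^i)$ is the coefficient of $y^{-i-1}$ in

$$S=\frac{z\chi(y)}{1-z^2}\Bigl(a_0+2\sum_{j\ge1}a_jz^j\Bigr).$$

The first factor is a unit times $z^{1-\deg\chi}$. After conditioning on the $a_j$ with $j<\deg\chi$, the series $S$ has the form (2) with independent balanced digits. Theorem 3 with $r=1$ applies to each of the two blocks, and (ii) follows. □

## 6 Complex Toeplitz Matrices.

We pass to the complex field by letting the prime grow.

**Theorem 4** *Let $\mathcal R$ be a finitely generated subring of $\mathbb C$ containing $1$, and let $0<\rho\le1/2$. There is a sequence $\epsilon_n\to0$, depending only on $\mathcal R$ and $\rho$, with the following property.*

*Let $A_n$ be a Toeplitz matrix whose $2n-1$ diagonals are independent random elements of $\mathcal R$. Suppose that each diagonal has two values which differ by a unit of $\mathcal R$ and which each have probability at least $\rho$. Then*

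$$\mathbb P(\det A_n=0)\le\epsilon_n.$$

*The same bound holds if $a_{-j}=a_j$ and the hypotheses are imposed on $a_0,\dots,a_{n-1}$.*

**Proof:** We first recall why $\mathcal R$ has a homomorphism onto $\mathbb F_p$ for infinitely many primes $p$. By the Nullstellensatz, the quotient of the finitely generated algebra $\mathbb Q\mathcal R$ by a maximal ideal is a number field. The image of $\mathcal R$ lies in $\mathbb Z[\lambda,1/m]$ for some algebraic integer $\lambda$ and some integer $m\ge1$. The minimal polynomial of $\lambda$, like every non-constant integer polynomial, has a root modulo infinitely many primes. Each such prime not dividing $m$ gives a homomorphism.

Fix one of these with $p$ odd. It sends units to nonzero elements, so the images of the independent diagonals are independent and balanced. If $A_n$ is singular, then so is its image. Corollary 1 gives

$$\mathbb P(\det A_n=0)\le2/p+Ce^{-cn},$$

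uniformly over the admissible laws. Let $\epsilon_n$ be the supremum of the left side over these laws. Then $\limsup\epsilon_n\le2/p$ for arbitrarily large $p$. □

We give three applications.

(a) *Finite alphabets.* Let $\Sigma\subset\mathbb C$ be finite with at least two elements. Let $\mathcal R$ be generated by $\Sigma$ and the inverses of its nonzero differences. Then only $o(|\Sigma|^{2n-1})$ of the Toeplitz matrices of order $n$ over $\Sigma$ are singular, and only $o(|\Sigma|^n)$ of the symmetric ones. The singularity probability also tends to zero for any fixed non-constant law on $\Sigma$, or on $\mathbb Z[i]$, with no assumption on moments.

(b) *Floating point data.* Take $\mathcal R=\mathbb Z[i,1/2]$, which contains every complex binary floating point number. Let

$$a_j=a_j^0+2^{-m_j}\delta_j ,$$

where the $a_j^0\in\mathcal R$ and the integers $m_j$ are arbitrary, and the $\delta_j$ are independent fair bits. Then $A_n$ is singular with probability at most $\epsilon_n$. The bound depends neither on the original matrix nor on the precision.

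(c) *Generating functions.* Let $f$ be continuous and $2\pi$-periodic, and choose integers $m_j$ with $\sum_j2^{-m_j}$ as small as desired. Round the real and imaginary parts of the $j$th Fourier coefficient of $f$ to multiples of $2^{-m_j}$, and then perturb it as in (b). The result is a continuous function $\tilde f$, uniformly close to $f$, for which $A_n[\tilde f]$ is nonsingular with probability tending to one. This applies in particular to the example $f(\theta)=e^{i\theta}$ of [6].

## 7 Concluding Remarks.

Modulo an odd prime, the nullity of a Toeplitz matrix with independent balanced diagonals converges exponentially fast to the law found for uniform diagonals. Over $\mathbb C$, the singularity probability tends to zero under the hypotheses of Theorem 4. Applying that Theorem to each leading principal submatrix shows that the expected number of singular ones is $o(n)$. These are the orders at which a Levinson recursion breaks down in exact arithmetic.

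Two quantitative questions remain. First, the constant in Theorem 2 comes from a compactness argument, and we have not estimated its dependence on $p$. Theorem 4 therefore has no explicit rate.

Second, we have proved the invertibility that Chan and Yeung's hypothesis $\kappa(A_n)=O(n^\alpha)$ presupposes, but not the hypothesis itself. It cannot hold in the full generality of Theorem 4, since the perturbation in (b) may be arbitrarily small. Whether it holds with high probability over a fixed alphabet is not settled here.
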